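\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathpazo,geometry,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title{\textsc{Smooth function approximation by deep neural networks with unknown activation functions}}
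\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation theorems for neural networks fix the activation function first and then choose the weights. We prove that the two choices can be made in the opposite order. For every $\alpha$-H\"older function on $[0,1]^d$ there is one set of weights whose uniform error is at most $\epsilon$ whether the nodes apply ReLU, sigmoid, GELU, sine, the square, or any other member of a large class of functions. The class is defined only by bounds on the derivative and its variation, and by a positive distance from the affine functions. The network has depth $O(\log(1/\epsilon))$, sparsity $O(\epsilon^{-d/\alpha}/\log(1/\epsilon))$ and bounded weights, and these orders are optimal for the class. If the activation function is only known to be Lipschitz and non-affine, fixed weights cannot in general attain this exponent, but random weights do. As an application, we construct estimators for regression and classification that are fitted with one activation function and keep the minimax rate when it is replaced by any other in the class.
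\end{abstract}

\section{Introduction}

A neural network has two ingredients: a parameter, which consists of weights and biases, and an activation function. The parameter is normally meaningful only together with the activation function for which it was chosen. If the nodes of a ReLU network are made to apply the sigmoid instead, one expects the output to have no relation to the original one.

The theory of expressivity is organized accordingly. The universal approximation theorems \cite{leshno,kidger} find a parameter for each suitable activation function. For ReLU, the size needed to approximate a H\"older function was studied in \cite{yarotsky,schmidt,lu}, and Nagler \cite{nagler} recently found the exact rate for fully connected networks with bounded weights. Ohn and Kim \cite{ohnkim} asked for a unified theory. They obtained common bounds, and nearly minimax estimators, for all piecewise linear and all locally quadratic activation functions. Other comparisons and extensions are given in \cite{dasgupta,zlz,liu,kratsios}. All these constructions use exact knowledge of the activation function. They place a bias at a break point, divide by a derivative, or use a limit at infinity.

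Little is known about keeping the parameter and changing the activation function. The usual perturbation bound gives an error proportional to the distance between the two functions (see, e.g., \cite{hernandez}), and exact transfer of parameters has been obtained within a specially designed family \cite{spheres}. The theory of fault tolerance \cite{vonneumann,zlokapa} shows how to evaluate Boolean formulas with noisy nodes whose nominal behavior is known.

In this paper we show that no nominal activation function is needed. We construct a single parameter that approximates a given H\"older function at the optimal rate simultaneously for every activation function in a large class. The class can be taken to contain all the examples in \cite{ohnkim} at once, together with their negatives and all their shifts in a bounded range. The architecture is the ordinary one, without skip connections or linear nodes. Thus both the first operation applied to the input and the last operation before the output are unknown, and the network has to measure and undo them during its forward pass. To our knowledge, even the qualitative form of this statement is new. We also show that any ReLU network can be converted into such a network, examine the role of the assumptions, and derive estimators whose activation function may be changed after training.

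Sections \ref{sec:dnn} and \ref{sec:act} define the networks and the activation functions. Section \ref{sec:approx} contains the approximation results, and Section \ref{sec:slt} treats regression and classification. Section \ref{sec:con} concludes. All proofs are in the appendices.

\subsection*{Notation}

Euclidean spaces carry the maximum norm $|\cdot|_\infty$. For a map $F$ on a convex set $K$, we write $\Lip_K(F)$ for its Lipschitz constant and put $\|F\|_{1,K}:=\max\{\sup_K|F|_\infty,\Lip_K(F)\}$. The supremum norm on $[0,1]^d$ is $\|\cdot\|_\infty$. We let $\clip(u):=\max\{-1,\min\{u,1\}\}$ and $\sign(0):=1$. The symbol $\poly(\cdot)$ denotes a quantity bounded by a fixed polynomial in its arguments. The constant $C$ may change from line to line.

\section{Deep Neural Networks}
\label{sec:dnn}

We use the model of \cite{ohnkim}. A network parameter is a list $\theta=((\mathbf W_1,\mathbf b_1),\dots,(\mathbf W_{L+1},\mathbf b_{L+1}))$ of weight matrices and bias vectors. Together with a function $\sigma:\R\to\R$, applied coordinatewise, it defines
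\[
N_\sigma(\x|\theta):=\mathsf A_{L+1}\circ\sigma\circ\mathsf A_L\circ\cdots\circ\sigma\circ\mathsf A_1(\x),\qquad \mathsf A_l(\x):=\mathbf W_l\x+\mathbf b_l .
\]
The \emph{depth} of $\theta$ is $L$, and its \emph{sparsity} is the number of its nonzero entries. Its \emph{magnitude} is the largest $\ell_1$ norm of a row of one of the matrices $(\mathbf W_l,\mathbf b_l)$; in particular it bounds every entry. Let $\Theta_d(L,S,B)$ be the set of parameters with $d$ inputs and one output whose depth, sparsity and magnitude are at most $L$, $S$ and $B$. Nodes without outgoing weights can be deleted. Hence the sparsity also bounds the number of hidden nodes, and we do not list the width separately.

\section{Classes of Activation Functions}
\label{sec:act}

An affine activation function produces only affine outputs, so a class that is served by one parameter has to stay away from the affine functions. Apart from this, we only ask for mild regularity on one interval.

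\begin{Definition}
Let $I$ be a compact interval and $M\ge1$. The class $\Sigma(I,M)$ consists of all $\sigma:\R\to\R$ such that
\begin{enumerate}[label=(\roman*)]
\item on $I$, $\sigma$ is the indefinite integral of a function $\sigma'$ whose absolute value and total variation are at most $M$;
\item $\sup_{u\in I}|\sigma(u)-au-b|\ge1/M$ for all $a,b\in\R$.
\end{enumerate}
For $r\ge0$, the larger class $\Sigma(I,M,r)$ consists of all $\sigma:\R\to\R$ with $\Lip_I(\sigma-\sigma_0)\le r$ for some $\sigma_0\in\Sigma(I,M)$.
\end{Definition}

Nothing is assumed outside $I$. Every piecewise linear or locally quadratic function in the sense of \cite{ohnkim} belongs to some $\Sigma(I,M)$. For large $M$, the single class $\Sigma([-1,1],M)$ contains all of the following, with their usual hyperparameters.
\begin{itemize}
\item Piecewise linear functions: ReLU, leaky ReLU and $|u|$.
\item Smooth functions: sigmoid, tanh, ISRU, soft clipping, softplus, swish, GELU, $\sin u$, $e^u$ and $u^2$.
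\item Piecewise smooth functions: RePU, ELU, ISRLU, softsign and the square nonlinearity.
\end{itemize}

We also use a class whose definition involves no prescribed constants. It contains all these examples.

\begin{Definition}
A function $\sigma:\R\to\R$ is \emph{regular} if it is not affine and is the indefinite integral of a function whose total variation on $[-k,k]$ is finite and grows at most exponentially in $k$.
\end{Definition}

\section{Approximation of Smooth Functions by Deep Neural Networks}
\label{sec:approx}

\subsection{H\"older Smooth Functions}

For $\alpha,R>0$, put $k:=\lceil\alpha\rceil-1$. The H\"older ball $\cH^{\alpha,R}$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $k$ are bounded by $R$, and whose partial derivatives of order $k$ are $(\alpha-k)$-H\"older continuous with constant $R$.

\subsection{Approximation of H\"older Smooth Functions}

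The following is the main result.

\begin{Theorem}
\label{thm:main}
For every $I$ and $M$ there is $r>0$ such that $\Sigma:=\Sigma(I,M,r)$ has the following property. Let $d\in\mathbb N$ and $\alpha,R>0$. There are constants $L_0,S_0,B_0$, depending only on $d,\alpha,R,I,M$, such that for every $f\in\cH^{\alpha,R}$ and $\epsilon\in(0,1/2]$ some parameter
\[
\theta_\epsilon\in\Theta_d\Big(L_0\log(1/\epsilon),\ \frac{S_0\,\epsilon^{-d/\alpha}}{\log(1/\epsilon)},\ B_0\Big)
\]
satisfies
\[
\sup_{\sigma\in\Sigma}\ \sup_{\x\in[0,1]^d}|f(\x)-N_\sigma(\x|\theta_\epsilon)|\le\epsilon .
\]
\end{Theorem}

From now on $\Sigma$ denotes this class, with $r$ as in Lemma \ref{lem:gates}. It does not shrink as $\epsilon\to0$. By letting it grow slowly, we obtain parameters that depend on no information about the activation function.

\begin{Corollary}
\label{cor:all}
Let $f\in\cH^{\alpha,R}$, and let $\omega=\omega(\epsilon)\to\infty$ arbitrarily slowly as $\epsilon\to0$. There are parameters $\theta_\epsilon\in\Theta_d(\omega\log(1/\epsilon),\,\omega\epsilon^{-d/\alpha}/\log(1/\epsilon),\,\omega)$, defined for small $\epsilon$, such that every regular $\sigma$ satisfies $\|f-N_\sigma(\cdot|\theta_\epsilon)\|_\infty\le\epsilon$ for all $\epsilon$ below some $\epsilon_\sigma>0$.
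\end{Corollary}

Even for a single $\sigma$, Theorem \ref{thm:main} strengthens Theorem 4.1 of \cite{ohnkim}, where the sparsity is $O(\epsilon^{-d/\alpha}\log(1/\epsilon))$ and the weights are $O(\epsilon^{-4(d/\alpha+1)})$. Our proof does not use that theorem.

The method is not tied to H\"older functions. By the next result, every approximation theorem for ReLU networks with polylogarithmic depth and polynomially bounded size and weights holds simultaneously over $\Sigma$, up to logarithmic factors.

\begin{Theorem}
\label{thm:relu}
Let $g:[0,1]^d\to[-1,1]$ be computed by a ReLU network with parameter in $\Theta_d(L,S,B)$, where $L,S,B\ge2$. Let $\epsilon\in(0,1/2]$ and $\Lambda:=L\log(SB)+\log(1/\epsilon)$. Then some $\theta\in\Theta_d(C\Lambda^A,CS\Lambda^A,C)$ satisfies $\sup_{\sigma\in\Sigma}\|g-N_\sigma(\cdot|\theta)\|_\infty\le\epsilon$. Here $A$ is an absolute constant and $C$ depends only on $d,I,M$.
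\end{Theorem}

We outline the proof of Theorem \ref{thm:main}. The first stage removes the dependence on $\sigma$ up to a small fixed error. A second difference of a smoothed $\sigma$ gives $\mu u^2$, where the unknown curvature $\mu$ may have either sign or vanish. Using the same difference twice gives $\mu^2u^2$, and summing over locations gives $\lambda u^2$ with $\lambda$ bounded away from zero. The network then computes a polynomial in $\lambda$ that cancels this factor. The result is five subnetworks of constant size, called gates, which are accurate to $10^{-3}$ for every $\sigma\in\Sigma$.

Such gates evaluate Boolean circuits without error. The main difficulty is to pass from a real input to bits, and from bits to a real output, with error $\epsilon$. The second stage builds an encoder and a decoder by doubling and halving angles on a circle. Each distorts its argument by an unknown homeomorphism. However, the distortion is the same every time the encoder or decoder is used, and it has a H\"older continuous inverse. In the third stage the network feeds trial values to further copies of its own encoder and decoder, and inverts both distortions by search.

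Several ingredients come from other subjects. Cancelling an unknown gain by a polynomial is the idea of ensemble control \cite{likhaneja}. Restoring bits and averaging redundant copies go back to von Neumann \cite{vonneumann}, and shifted grids are used for uniform approximation in \cite{lu}. Representing a number by many phases is the principle of chaotic codes and grid codes \cite{chenwornell,zlokapa}. The homeomorphisms arise as in the structural stability of expanding maps \cite{shub}. Daubechies and Y{\i}lmaz \cite{dy} showed how to recover an unknown scalar parameter of an analog-to-digital converter from its own bit streams. In our problem the unknown is a whole function, and the correction and the real output must also be produced with that function.

\subsection{Optimality and Lipschitz Activation Functions}

\begin{Proposition}
\label{prop:lower}
\begin{enumerate}[label=(\alph*)]
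\item Let $\sigma(u)=u^2$ and let $\epsilon$ be small. Suppose that every $f\in\cH^{\alpha,R}$ is within $\epsilon$ of $N_\sigma(\cdot|\theta)$ for some $\theta\in\Theta_d(L,S,\infty)$. Then $L\ge c\log(1/\epsilon)$ and $S\ge c\epsilon^{-d/\alpha}/L$, where $c>0$ depends only on $d,\alpha,R$.
\item Let $\theta$ be any parameter with $N$ nodes in its first hidden layer, and let $\delta\in(0,1]$. There is a nondecreasing $1$-Lipschitz function $\sigma$ with $\sup_\R|\sigma-\tanh|\le\delta$ such that $\sup_{\x\in[0,1]^d}|N_\sigma(\x|\theta)-x_1|\ge\delta/(6N)$.
\end{enumerate}
\end{Proposition}

Once $M$ is large enough that $u^2\in\Sigma$, part (a) shows that the depth in Theorem \ref{thm:main} has the optimal order, and that the sparsity has the optimal order for that depth. A network designed for ReLU alone can save one further logarithmic factor \cite{nagler}. Part (b) shows that the theorem is false for $\alpha\ge d$ if the bound on the variation of $\sigma'$ is simply dropped. The bad activation function in (b) is chosen after the parameter, and randomization removes this obstruction.

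\begin{Theorem}
\label{thm:random}
Let $f\in\cH^{\alpha,R}$ and $\epsilon\in(0,1/2]$. There is a random parameter $\theta$ with values in $\Theta_d(C\log(1/\epsilon),\,C\epsilon^{-d/\alpha}\log(1/\epsilon),\,C)$ such that
\[
\Pp\big(\|f-N_\sigma(\cdot|\theta)\|_\infty\le\epsilon\big)\ge1-\epsilon
\]
for every $M$-Lipschitz function $\sigma:\R\to\R$ that satisfies condition (ii). The law of $\theta$ does not depend on $\sigma$, and $C$ depends only on $d,\alpha,R,I,M$.
\end{Theorem}

\section{Application to Statistical Learning Theory}
\label{sec:slt}

Let $(\x_1,y_1),\dots,(\x_n,y_n)$, $n\ge2$, be independent copies of $(\X,Y)$, where $\X$ has an arbitrary distribution $\Pp_\x$ on $[0,1]^d$. We fit a network using one activation function $\tau$ and evaluate it using another one, $\sigma$. The latter may be chosen after the fitted parameter has been seen.

A \emph{bias sieve of order $T$} is a family of at most $2^{T}$ parameters in $\Theta_d(C\log n,T,C)$ that have the same weight matrices. Only the biases are fitted. The sieves below do not depend on the data, on $\Pp_\x$, on $\tau$ or on $\sigma$. In this section $C$ depends only on $d,\alpha,R,I,M$ and the constants in \eqref{eq:noise}.

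\subsection{Application to Regression}

Suppose that $Y=f_0(\X)+\xi$, where $\xi$ is standard normal and independent of $\X$.

\begin{Theorem}
\label{thm:reg}
There is a bias sieve $\Theta_n$ of order $Cn^{d/(2\alpha+d)}$ such that, for every $\tau\in\Sigma$, the estimator $\hat\theta\in\argmin_{\theta\in\Theta_n}\sum_{i}(y_i-N_\tau(\x_i|\theta))^2$ satisfies
\[
\sup_{f_0\in\cH^{\alpha,R}}\E\Big[\sup_{\sigma\in\Sigma}\|N_\sigma(\cdot|\hat\theta)-f_0\|_{L_2(\Pp_\x)}^2\Big]\le Cn^{-\frac{2\alpha}{2\alpha+d}} .
\]
\end{Theorem}

This is the minimax rate \cite{stone}. For a known activation function, \cite{ohnkim} obtains it up to a factor $\log^3n$, and \cite{nagler} obtains it exactly for ReLU. Those papers minimize over all parameters of a given size, whereas the restriction to a bias sieve is what allows us to change the activation function.

\subsection{Application to Binary Classification}

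Now let $Y\in\{-1,1\}$ and $\eta(\x):=\Pp(Y=1|\X=\x)$. The Bayes classifier is $f^*:=\sign(2\eta-1)$, and the excess risk of $f$ is $\mathcal E(f):=\Pp(Y\ne\sign f(\X))-\Pp(Y\ne f^*(\X))$. We assume the Tsybakov noise condition with exponent $q\in[0,\infty)$:
\begin{equation}
\label{eq:noise}
\Pp_\x(|2\eta(\X)-1|\le u)\le C_0u^q\quad\text{for all }u>0 .
\end{equation}

\begin{Theorem}
\label{thm:cla}
There is a bias sieve $\Theta_n$ of order $Cn^{d/(\alpha(q+2)+d)}$ such that, for every $\tau\in\Sigma$, the estimator $\hat\theta\in\argmin_{\theta\in\Theta_n}\sum_i\max\{1-y_iN_\tau(\x_i|\theta),0\}$ satisfies
\[
\E\Big[\sup_{\sigma\in\Sigma}\mathcal E\big(N_\sigma(\cdot|\hat\theta)\big)\Big]\le Cn^{-\frac{\alpha(q+1)}{\alpha(q+2)+d}}
\]
whenever $\eta\in\cH^{\alpha,R}$ and \eqref{eq:noise} holds.
\end{Theorem}

The exponent is the minimax one found in \cite{audibert}. The corresponding result of \cite{ohnkim} has logarithmic factors and requires ReLU in the last hidden layer.

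\section{Conclusions}
\label{sec:con}

Optimal approximation and estimation by deep networks do not require knowledge of the activation function. One parameter serves a whole class, because a deep network can use its later layers to measure what its nodes do. This may be of interest for analog hardware, where the nonlinearity is imposed by the device.

The results have three limitations. The constants are very large. The calibration relies on all nodes applying the same function and on the affine maps being exact. Finally, we make no claim that gradient methods find such parameters. It would be interesting to know whether training with randomly varying activation functions does so.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Gates}

We first prove a version of the theorem without a rate, but with control of derivatives.

\begin{Lemma}
\label{lem:qual}
Let $F$ be a $C^1$ map between Euclidean spaces, let $K$ be a compact cube and let $\nu'>0$. There are $r>0$ and a parameter $\theta$ such that $\|N_\sigma(\cdot|\theta)-F\|_{1,K}\le\nu'$ for all $\sigma\in\Sigma(I,M,r)$.
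\end{Lemma}

\begin{proof}
We may assume that $F$ is a polynomial map. We may also assume that $\Sigma(I,M)$ is nonempty, so that $|I|\ge2/M^2$. Put $a:=1/(10M^2)$, and obtain $I_1$ and $I_2$ by removing from each end of $I$ a piece of length $a$ and $2a$, respectively. Fix a smooth probability density $\chi$ supported in $[-a,a]$. Given $\sigma\in\Sigma(I,M,r)$, take $\sigma_0$ as in the definition, and put $\psi:=\sigma_0*\chi$ on $I_1$.

\emph{Step 1: curvature.} We have $|\psi'|\le M$, $|\psi-\sigma_0|\le Ma$ and $|\psi''|+|\psi'''|\le C$. A tangent line of $\psi$ at a point of $I_2$ is therefore within $5Ma+|I|^2\max_{I_2}|\psi''|$ of $\sigma_0$ on $I$. By (ii), $\max_{I_2}|\psi''|\ge1/(2M|I|^2)$. Hence a sufficiently fine finite grid $\{b_i\}\subset I_2$ satisfies
\[
\lambda:=\sum_i\mu_i^2\in[\lambda_0,\lambda_1],\qquad \mu_i:=\psi''(b_i).
\]
The grid and the constants $0<\lambda_0\le\lambda_1$ depend only on $I$ and $M$.

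\emph{Step 2: a square with unknown gain.} For small $\delta>0$, take $J:=\lceil\delta^{-2}\rceil$ and $r:=\delta^2$. Split $[-a,a]$ into $J$ intervals of $\chi$-mass $1/J$, choose $t_j$ in the $j$-th, and put $\bar\sigma(u):=J^{-1}\sum_j\sigma(u-t_j)$. The oscillations of $\sigma_0'$ over nonoverlapping intervals sum to at most $M$. Thus $|\bar\sigma'-\psi'|\le M/J+r$ almost everywhere on $I_1$. The network
\[
q_i(u):=\delta^{-2}\{\bar\sigma(b_i+\delta u)+\bar\sigma(b_i-\delta u)-2\bar\sigma(b_i)\}
\]
vanishes at $0$, and $|q_i'(u)-2\mu_iu|\le C\delta(1+u^2)$ for almost all $|u|\le a/\delta$. So $q_i(u)-\mu_iu^2\to0$ as $\delta\to0$, in the norm $\|\cdot\|_{1,K'}$ for every compact $K'$ and uniformly in $\sigma$. By the chain rule, this kind of convergence is preserved under composition when the limits are polynomials with bounded degrees and coefficients. Consequently the two-layer network
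\[
q(u):=\tfrac14\sum_i\{q_i(q_i(u)+1)-q_i(q_i(u)-1)\}
\]
satisfies $q(u)-\lambda u^2\to0$ in the same sense. Its parameter does not depend on $\sigma$.

\emph{Step 3: cancelling the gain.} Let $\cV_k$ be the set of functions of $(\lambda,\x)$ computed by networks with $k$ hidden layers, activation function $\lambda u^2$, and a parameter independent of $\lambda$. It is a vector space containing the constants. By polarization, $u,v\in\cV_k$ implies $\lambda uv\in\cV_{k+1}$. By induction, $\cV_k$ contains $\lambda^j$ for $0\le j<2^k$, and it contains $\lambda^{2^k-1}P(\x)$ for every polynomial $P$ of degree at most $2^k$.

Fix $k_0$ with $\deg F\le2^{k_0}$. For $k\ge k_0$, put $w:=2^{k_0}+k-k_0$. Repeatedly taking $v=1$ shows that the coordinates of $\lambda^{w-1}F$ lie in $\cV_k$. Hence those of $\lambda^wQ(\lambda)F$ lie in $\cV_{k+1}$ for every polynomial $Q$ of degree less than $2^k$. For large $k$ we can choose
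\[
\lambda^wQ(\lambda)=\{1-(1-\lambda/\lambda_1)^k\}^w ,
\]
since the right side is divisible by $\lambda^w$ and has degree $kw<2^k$. On $[\lambda_0,\lambda_1]$ it is within $w(1-\lambda_0/\lambda_1)^k$ of $1$, and this bound tends to zero. Fix $k$ so that the resulting network is within $\nu'/2$ of $F$ in $\|\cdot\|_{1,K}$. Then replace each of its activations by $q$, and take $\delta$ small.
\end{proof}

Put $\nu:=10^{-3}$. We identify $\mathbb C$ with $\R^2$. For $\zeta=(\rho,\phi)\in\R^2$, write
\[
\ee(\zeta):=\exp\{\pi(\rho+i\phi)/4\},
\]
which has period $8$ in $\phi$. Likewise $\zeta'=(\rho',\phi')$.

\begin{Lemma}
\label{lem:gates}
There are $r>0$ and five parameters of equal depth whose networks $s,\mathsf U,\mathsf T,\mathsf Q,\mathsf V$ satisfy the following for every $\sigma\in\Sigma(I,M,r)$. Inputs with coordinates in $[-40,40]$ give outputs with coordinates in $[-4,4]$. The function $s$ is odd, and
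\begin{equation}
\label{eq:s}
\min\{2u,1/2\}\le s(u)\le1+\nu\ \text{ for }u\in[0,40],\qquad \|s-1\|_{1,[1/2,40]}\le\nu .
\end{equation}
Moreover,
\begin{align*}
\mathsf U(x)&=\ee\big((0,x)+e_U(x)\big)&&\text{for }|x|\le3,\\
\mathsf T(\ee(\zeta))&=\ee\big((0,2\phi)+e_T(\zeta)\big)&&\text{for }|\rho|\le1,\\
\mathsf Q(\ee(\zeta),\ee(\zeta'))&=\ee\big((0,\phi'/2)+e_Q(\zeta,\zeta')\big)&&\text{for }|\rho|,|\rho'|,|2\phi-\phi'|\le1,\\
\mathsf V(\ee(\zeta))&=\phi+e_V(\zeta)&&\text{for }|\rho|\le1,\ |\phi|\le5/2 .
\end{align*}
The four error terms depend on $\sigma$. Each is bounded by $\nu$ and $\nu$-Lipschitz on the stated convex set.
\end{Lemma}

\begin{proof}
With zero error terms, the four formulas define smooth maps near compact sets. For $\mathsf Q$ this holds because a shift of $(\phi,\phi')$ by $(8j,8j')$ that stays near the domain must have $j'=2j$. Use cutoffs to extend these ideal maps to $C^1$ maps bounded by $3$. For the ideal $s$, take an odd nondecreasing $C^1$ function equal to $4u$ on $[0,1/5]$ and to $1$ on $[1/2,\infty)$.

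Apply Lemma \ref{lem:qual} to the direct product of the five ideal maps, on the cube with sides $[-40,40]$. Setting unused inputs to zero gives five networks of equal depth. Replace the first by its odd part. Define $e_V$ by subtraction, and define each other error term as $4/\pi$ times the principal logarithm of the ratio of the actual value to the ideal value. These ideal values have modulus one, and $\ee$ has bounded derivative for $|\rho|\le1$. So all error terms and their Lipschitz constants are $O(\nu')$, and it remains to take $\nu'$ small.
\end{proof}

We call the five networks \emph{gates}. A \emph{scheme} is a layered network of gates. Every input of a gate, and every output of the scheme, is an affine function of the preceding layer, with coefficients independent of $\sigma$. The \emph{size} of a scheme is its number of gates and nonzero coefficients.

In every affine function used below, the absolute values of the coefficients, including the constant term, sum to at most $10$. Hence all gate inputs stay in $[-40,40]$, even in parts of a scheme that carry meaningless data. Merging adjacent affine maps turns such a scheme of depth $D$ and size $Z$ into a parameter with depth $CD$, sparsity $CZ$ and magnitude $C$, where $C=C(I,M)$.

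We now fix an arbitrary $\sigma\in\Sigma$. No scheme and no constant below depends on it. The number $p$ and the functions $h$ and $\kappa$ do depend on it, but they appear only in the analysis.

\subsection{Bits and Codes}

\emph{Bits.} A signal within $1/4$ of $\beta\in\{-1,1\}$ is called a \emph{bit} with value $\beta$. Let $s^k$ be the $k$-th iterate of $s$, $k\ge1$. By \eqref{eq:s}, $s$ has a fixed point $p\in[1-\nu,1+\nu]$, and
\begin{align}
|s^k(u)-\sign u|&\le\nu&&\text{if }2^{-k}\le|u|\le40,\label{eq:compare}\\
|s^k(u)-p\beta|&\le\nu^k&&\text{if $u$ is a bit with value $\beta$.}\label{eq:clean}
\end{align}
The expressions $s(u+v-1)$, $s(-u)$, $s(u)$ and $s(\pm1)$ implement AND, NOT, copying and constants on bits, with outputs within $\nu$ of $\pm1$. A \emph{circuit} is a layered Boolean circuit made of these four operations, and we regard it as a scheme.

An \emph{$m$-digit number} is an element of $2^{-m}\Z\cap[-4,4)$, given by bits in binary. Comparison, iterated addition, multiplication, division with rounding, and selection of the last marked entry of a list all have circuits of polynomial size and logarithmic depth in the input length \cite{wegener,bch}.

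\emph{Codes.} A vector $(v_0,\dots,v_m)\in\mathbb C^{m+1}$ is an \emph{$m$-code of $y$ with tolerance $\tau$} if
\[
|v_j-\ee(0,2^jy)|\le\tau,\qquad j=0,\dots,m .
\]
When no tolerance is mentioned, it is $0.1$. Changing $y$ by at most $2^{-m-8}$ increases the tolerance by at most $0.004$. Unlike binary expansions, codes of nearly equal numbers can therefore be averaged.

\emph{Delays.} Let $t_1,\dots,t_{1024}$ be the midpoints of $1024$ equal cells of $[-2,2]$. For every $k\ge10$, the scheme $u\mapsto2^{-9}\sum_js^k(u-t_j)$ reproduces $u\in[-2,2]$ with error at most $0.01$, because \eqref{eq:compare} applies to all terms but at most one. Thus a code can be delayed by any number $k\ge10$ of layers, using size $O(k)$ per coordinate and adding $0.015$ to its tolerance. Bits are delayed by copying.

\emph{Writing.} A bounded number of binary digits of a number $t$ determine $\ee(0,2^jt)$ to within $0.001$. For each of its two real coordinates, a circuit of bounded size therefore finds values $\beta_1,\dots,\beta_9$ such that $\sum_l2^{-l}\beta_l$ is within $0.004$ of it. Forming these sums from the actual bits gives an $m$-code of $t$ with tolerance $0.01$, in bounded depth and size $O(m+1)$.

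A scheme is \emph{bounded} if its real outputs lie in $[-3,3]$ even when its inputs are meaningless. Schemes that end with a circuit, a delay or a writing step are bounded, and so are averages of such schemes.

A continuous network cannot turn every code into valid bits. The next lemma replaces that operation.

\begin{Lemma}
\label{lem:read}
Let $\cP$ be a bounded scheme whose inputs include $k$ numbers $t_1,\dots,t_k$ with $m+1$ digits. There is a bounded scheme $\cP'$ that takes $m$-codes of $y_1,\dots,y_k\in[-3,3]$ in their place and has the following property. Its output differs by at most $0.003$ in each real coordinate from an average of outputs of $\cP$ on numbers satisfying $|t_i-y_i|\le2^{-m}$ for all $i$. The depth increases by $O(1+m+\log k)$, and the size by a factor $\poly(k,m)$.
\end{Lemma}

Any other inputs of $\cP$ are left unchanged and are supplied at the layer where they are used. If the output is a code, the error in the lemma adds at most $0.005$ to its tolerance.

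\begin{proof}
The codes have $a:=2k(m+1)$ real coordinates. We use $K:=2000a$ parallel branches. Branch $l\in\{0,\dots,K-1\}$ compares every coordinate with the thresholds $(j+l/K)/100$, $|j|\le200$, by applying $s$ to the differences $\lceil\log_2(200K)\rceil$ times. A coordinate is at distance less than $1/(200K)$ from at most one threshold among all branches. By \eqref{eq:compare}, in all but at most $a$ branches every comparison gives a correct bit.

Consider such a branch and the code of $y=y_i$. The comparisons determine $\ee(0,2^jy)$ to within $0.12$, and hence $2^jy$ modulo $8$ to within $0.16$. A circuit of bounded size thus finds $a_j\in\frac12\Z\cap[-4,4)$ such that $2^jy\equiv a_j+r_j\pmod8$ with $|r_j|\le1/2$. Since $|y|\le3$, we have $y=a_0+r_0$. The representative $d_j\in[-4,4)$ of $a_j-2a_{j-1}$ modulo $8$ equals $2r_{j-1}-r_j$. So a circuit computes
\[
t_i:=a_0+\sum_{j=1}^m2^{-j}d_j=y-2^{-m}r_m .
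\]
Run a copy of $\cP$ in each branch and average the outputs. The exceptional branches change the average by at most $6a/K=0.003$.
\end{proof}

\subsection{The Encoder and the Decoder}

\begin{Lemma}
\label{lem:codec}
There are functions $h$ on $[-3,3]$ and $\kappa$ on $[-2,2]$ such that each $F\in\{h,\kappa\}$ satisfies, with an absolute constant $C$,
\begin{equation}
\label{eq:holder}
|F(y)-y|\le3\nu,\qquad \delta^2/C\le F(y+\delta)-F(y)\le C\delta^{1/2}\quad(\delta>0).
\end{equation}
For every $m\ge1$ there are two schemes of depth $O(m)$ and size $O(m^2)$:
\begin{enumerate}[label=(\alph*)]
\item a bounded \emph{encoder}, which maps $x\in[-3,3]$ to an $m$-code of $h(x)$ with tolerance $0.02$;
\item a \emph{decoder}, which maps every $m$-code of $y\in[-2,2]$ to a real number within $2^{-m/2}$ of $\kappa(y)$.
\end{enumerate}
The functions $h$ and $\kappa$ do not depend on $m$.
\end{Lemma}

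\begin{proof}
It suffices to prove the increment bounds for $\delta\le1/2$.

\emph{Proof of (a).} Define $\zeta_j=(\rho_j,\phi_j)$ by
\[
\zeta_0:=(0,x)+e_U(x),\qquad\zeta_{j+1}:=(0,2\phi_j)+e_T(\zeta_j).
\]
Then $\mathsf T^j(\mathsf U(x))=\ee(\zeta_j)$, $|\rho_j|\le\nu$ and $|\phi_{j+1}-2\phi_j|\le\nu$. Hence $h(x):=\lim_j2^{-j}\phi_j$ exists, $|\phi_j-2^jh(x)|\le\nu$, and $|h(x)-x|\le2\nu$. The encoder computes $\ee(\zeta_0),\dots,\ee(\zeta_m)$ and delays each of them once, to a common layer. The tolerance is at most $0.002+0.015$.

Let $\Delta$ denote the increment from $x$ to $x+\delta$. We have $|\Delta\phi_0-\delta|\le\nu\delta$ and $|\Delta\rho_0|\le\nu\delta\le\Delta\phi_0$. If $|\Delta\rho_j|\le\Delta\phi_j$, then
\[
|\Delta\phi_{j+1}-2\Delta\phi_j|\le\nu\Delta\phi_j,\qquad|\Delta\rho_{j+1}|\le\nu\Delta\phi_j\le\Delta\phi_{j+1}.
\]
So these bounds hold for all $j$, and $2^{j/2}\delta/2\le\Delta\phi_j\le2\cdot4^j\delta$. At the first $j$ with $\Delta\phi_j\ge1$ we have $\Delta\phi_j\le2+\nu$. For this $j$ it follows that $\delta^2/36\le2^{-j}\le(2\delta)^{1/2}$ and $2^j\Delta h\in[1/2,3]$. This proves \eqref{eq:holder} for $h$.

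\emph{Proof of (b).} Put $\widetilde Q(\zeta,\zeta'):=(0,\phi'/2)+e_Q(\zeta,\zeta')$, which is $(1/2+\nu)$-Lipschitz. Suppose that $\zeta$ and $\zeta'$ are within $1/4$ of $(0,y)$ and $(0,2y)$, respectively. Then $(\zeta,\zeta')$ is in the domain of $\widetilde Q$, and $\widetilde Q(\zeta,\zeta')$ is within $1/4$ of $(0,y)$. The contraction principle, applied to the functions $\gamma:\R\to\R^2$ with $\sup_y|\gamma(y)-(0,y)|_\infty\le1/4$, gives a solution of
\[
\gamma(y)=\widetilde Q(\gamma(y),\gamma(2y)),\qquad y\in\R .
\]
The equation implies $\sup_y|\gamma(y)-(0,y)|_\infty\le2\nu$. Put $\kappa(y):=\mathsf V(\ee(\gamma(y)))$, so that $|\kappa(y)-y|\le3\nu$.

One layer of the decoder maps $(v_0,\dots,v_k)$ to $(\mathsf Q(v_0,v_1),\dots,\mathsf Q(v_{k-1},v_k))$. After $m$ such layers one entry remains, and $\mathsf V$ is applied to it. The entries of a code of $y$ can be written as $v_j=\ee(\zeta_j)$ with $\zeta_j$ within $1/4$ of $(0,2^jy)$. Each layer acts on these lifts by $\widetilde Q$. It preserves this property and multiplies $\max_j|\zeta_j-\gamma(2^jy)|_\infty$ by at most $1/2+\nu$. The final error is at most $(1+\nu)(1/2+\nu)^m/2\le2^{-m/2}$.

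For the increments, put $\Delta_j=(\Delta\rho_j,\Delta\phi_j):=\gamma(2^j(y+\delta))-\gamma(2^jy)$. Then
\[
|\Delta_j-(0,\Delta\phi_{j+1}/2)|_\infty\le\nu\max\{|\Delta_j|_\infty,|\Delta_{j+1}|_\infty\},
\]
which forces $|\Delta_j|_\infty\le|\Delta_{j+1}|_\infty$. Choose $J$ with $1\le2^J\delta<2$. Then $\Delta\phi_J\in[1/2,3]$ and $|\Delta\rho_J|\le\Delta\phi_J$. Downward induction gives, for $j<J$,
\[
|\Delta\phi_j-\Delta\phi_{j+1}/2|\le\nu\Delta\phi_{j+1},\qquad|\Delta\rho_j|\le\nu\Delta\phi_{j+1}\le\Delta\phi_j .
\]
Thus $4^{-J}/2\le\Delta\phi_0\le3\cdot2^{-J/2}$. The increment of $\kappa$ lies between $(1-\nu)\Delta\phi_0$ and $(1+\nu)\Delta\phi_0$, and \eqref{eq:holder} follows.
\end{proof}

\subsection{Calibration}

Define $H(y):=h(py)$ and $G(y):=h(\kappa(y))$ for $y\in[-2,2]$. By \eqref{eq:holder}, each $F\in\{H,G\}$ takes values in $[-3,3]$ and satisfies
\begin{equation}
\label{eq:sep}
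F(y+\delta)-F(y)\ge\delta^4/C\qquad(\delta>0).
\end{equation}
Although these functions are unknown, a scheme can evaluate and invert them.

\begin{Lemma}
\label{lem:calib}
Let $F\in\{H,G\}$ and $m\ge1$.
\begin{enumerate}[label=(\alph*)]
\item A bounded scheme of depth $O(m)$ and size $\poly(\ell,m)$ maps every $\ell$-digit number $t\in[-2,2]$ to an $m$-code of $F(t)$ with tolerance $0.025$.
\item Let $1\le b\le m$ be an integer and let $m^*:=4m+c_0$, where $c_0$ is a large absolute constant. A scheme of depth $O(m^2/b)$ and size $\poly(2^b,m)$ maps every $m^*$-code of $F(y)$ with tolerance $0.05$, $y\in[-2,2]$, to an $m$-code of $y$ with tolerance $0.025$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Proof of (a).} After adding one constant bit, we can write $t=\sum_iw_i\beta_i$, where the $\beta_i$ are the values of the bits $u_i$, and the $w_i$ are fixed with $\sum_i|w_i|=4$. By \eqref{eq:clean}, $\sum_iw_is^k(u_i)$ is within $4\nu^k$ of $pt$. Similarly, writing a $k$-code of $t$ and decoding it gives a real number within $2^{-k/2}$ of $\kappa(t)$. In either case, feed the result directly to the encoder. By \eqref{eq:holder}, for a suitable $k=O(m)$ the encoded value is within $2^{-m-8}$ of $F(t)$. The tolerance is at most $0.02+0.004$.

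\emph{Proof of (b).} We use $O(m/b)$ rounds. Each passes from a level $j$ to the level $j':=\min\{j+b,m\}$, starting with $j=-1$, and produces a $j'$-code of $y$.

Suppose first that we are given a number $t$ with $|t-y|\le2^{-j}$. Put $\delta:=2^{-j'-9}$. A circuit forms the candidates $t+i\delta$, $|i|\le2^{j'-j+9}$, and projects them onto $[-2,2]$. Call the results $t_i$. Consecutive candidates differ by at most $\delta$, and $y$ lies between the first and the last. By (a) we obtain $m^*$-codes of all $F(t_i)$ in parallel. The given code of $F(y)$ is brought to the same layer by a single delay, so its tolerance stays below $0.1$.

Consider the following bounded scheme. It receives the candidates, together with numbers $z_i$ and $z$ within $2^{-m^*}$ of $F(t_i)$ and $F(y)$. It selects the last candidate with $z_i\le z$, or the first candidate if there is none, and writes its $j'$-code. By \eqref{eq:sep} and the choice of $c_0$, the test $z_i\le z$ succeeds if $t_i\le y-\delta$ and fails if $t_i\ge y+\delta$. The selected candidate is therefore within $2\delta=2^{-j'-8}$ of $y$, and the output is a $j'$-code of $y$ with tolerance $0.014$. By Lemma \ref{lem:read} we can supply the codes of $F(t_i)$ and $F(y)$ in place of $z_i$ and $z$. The tolerance becomes $0.019$.

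We now have a bounded scheme that maps any number $t$ with $|t-y|\le2^{-j}$ to such a code of $y$. In the first round we use $t=0$. In later rounds we apply Lemma \ref{lem:read} once more, and supply the $j$-code of $y$ from the preceding round in place of $t$. The tolerance is then $0.024$, and it does not accumulate over the rounds. Each round has depth $O(m)$ and, with its delay, size $\poly(2^b,m)$.
\end{proof}

\subsection{From Circuits to Networks}

\begin{Proposition}
\label{prop:compile}
There is an absolute constant $A$ with the following property. Let $g:[0,1]^d\to[-1,1]$, and let $1\le b\le m$ and $\ell\ge Am$ be integers. Suppose that a circuit of depth $D$ and size $Z$ maps each $\tilde\x\in[0,1]^d$ with $\ell$-digit coordinates to an $\ell$-digit number, and that this number is within $2^{-Am}$ of $g(\x)$ whenever $|\x-\tilde\x|_\infty\le2^{-\ell}$. Then there is
\[
\theta\in\Theta_d\big(C(D+\ell^2/b),\ C\{Z+\ell D+(2^b\ell)^A\},\ C\big),\qquad C=C(d,I,M),
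\]
such that $\sup_{\sigma\in\Sigma}\|N_\sigma(\cdot|\theta)-g\|_\infty\le2^{-m}$. Changing the values of constants in the circuit changes only the biases of $\theta$.
\end{Proposition}

\begin{proof}
Let $K$ be the least power of two with $K\ge2000(d+1)$. Put $\ell':=\ell+4$ and $\ell'':=\ell'+\log_2(4K)$.

\emph{Step 1: undoing the encoder.} Adjoin the constant input $x_0:=1$, and put $y_i:=x_i/p$ for $0\le i\le d$. The encoder gives codes of $h(x_i)=H(y_i)$. Lemma \ref{lem:calib}(b) turns them into $\ell''$-codes of $y_0,\dots,y_d$.

\emph{Step 2: rounding.} For $l=0,\dots,K-1$, put $w_{l,i}:=2^{-\ell'}\lfloor2^{\ell'}y_i+l/K\rfloor$, so that $|w_{l,i}-y_i|\le2^{-\ell'}$. Call $l$ \emph{good} if all the numbers $2^{\ell'}y_i+l/K$ are at distance at least $1/(2K)$ from $\Z$. At most $d+1$ indices are not good. For a good $l$, changing $y_i$ by at most $2^{-\ell''}$ does not change $w_{l,i}$. Apply Lemma \ref{lem:read} to the circuit that evaluates all these formulas. For a good $l$, the outputs being averaged have the same values. So the result consists of valid bits that represent $w_{l,0},\dots,w_{l,d}$.

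\emph{Step 3: computing.} For each $l$, in parallel, round the quotients $w_{l,i}/w_{l,0}$ to the nearest $\ell$-digit numbers $\tilde x_i\in[0,1]$. Run the given circuit on $\tilde\x$, and multiply its result by $w_{l,0}$ to obtain $t_l$. If $l$ is good, then $|\tilde\x-\x|_\infty\le2^{-\ell}$, because $x_i=y_i/y_0$. Hence $|pt_l-g(\x)|\le4\cdot2^{-Am}$.

Put $m^*:=8m+c_0$. If $A$ is large, then for good $l$ we have $t_l\in[-2,2]$, and \eqref{eq:holder} gives $|H(t_l)-h(g(\x))|\le2^{-m^*-8}$. Use Lemma \ref{lem:calib}(a) to compute $m^*$-codes of the $H(t_l)$, and average over all $l$. The result is an $m^*$-code of $h(g(\x))$ with tolerance at most $0.025+0.004+0.005<0.05$. The last term accounts for the indices that are not good.

\emph{Step 4: undoing the decoder.} By \eqref{eq:holder} there is $y\in[-2,2]$ with $\kappa(y)=g(\x)$. The code from Step 3 is thus a code of $G(y)$. Lemma \ref{lem:calib}(b) gives a $2m$-code of $y$, and the decoder returns a real number within $2^{-m}$ of $\kappa(y)=g(\x)$.

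The scheme contains $K$ copies of the given circuit. Carrying the numbers $w_{l,0}$ past them takes size $O(K\ell D)$. Everything else has depth $O(\ell^2/b)$ and size $\poly(2^b,\ell)$, with factors depending on $d$ and a degree that is absolute. Enlarge $A$ to exceed this degree. Finally, a constant of the circuit is a gate $s(\pm1)$, whose sign enters only through biases.
\end{proof}

\subsection{Circuits for H\"older Functions}

The next lemma combines a standard multilevel quantization with Shannon's construction of table lookup \cite{shannon}.

\begin{Lemma}
\label{lem:net}
Let $\beta\ge1$ and $\epsilon\in(0,1/2]$. There are $T\le C\epsilon^{-d/\alpha}$ and functions $f_c$, $c\in\{-1,1\}^T$, with the following properties, where $C=C(d,\alpha,R,\beta,I,M)$.
\begin{enumerate}[label=(\alph*)]
\item Every $f\in\cH^{\alpha,R}$ satisfies $\|f-f_c\|_\infty\le\epsilon$ for some $c$.
\item Let $a\in[1,1/\epsilon]$ be a power of two. There are $\theta_c\in\Theta_d(C\log(1/\epsilon),C\epsilon^{-d/\alpha},C)$, with the same weight matrices, such that $\sup_{\sigma\in\Sigma}\|N_\sigma(\cdot|\theta_c)-\clip(af_c)\|_\infty\le\epsilon^\beta$.
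\item If the weight matrices may depend on $c$, the sparsity in (b) can be reduced to $C\epsilon^{-d/\alpha}/\log(1/\epsilon)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mathcal S_j$ be the span on $[0,1]^d$ of the tensor product B-splines $B_{j,k}$ of degree $\lceil\alpha\rceil$ in each variable with knots $2^{-j}\Z$. Put $q_j:=2^{-\lceil j\alpha\rceil}$. We use the following classical facts \cite{schumaker}. The spaces are nested and have dimension $O(2^{jd})$. The $B_{j,k}$ are nonnegative, sum to one and are $O(2^j)$-Lipschitz, and only boundedly many are nonzero on a given cell. The coefficients of a spline are bounded by a constant times its supremum norm. Every $f\in\cH^{\alpha,R}$ has an approximant $P_j\in\mathcal S_j$ with $\|f-P_j\|_\infty\le C_1q_j$.

Put $g_{-1}:=0$. Obtain $g_j$ by rounding the coefficients of $P_j-g_{j-1}\in\mathcal S_j$ to multiples of $q_j$ and adding the result to $g_{j-1}$. Then $\|f-g_j\|_\infty\le(C_1+1)q_j$ for every $j$, so the rounded coefficients are $O(q_j)$. Stop at the first $J$ with $(C_1+1)q_J\le\epsilon$, for which $2^J\asymp\epsilon^{-1/\alpha}$. The approximant has the form
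\[
f_c=\sum_{j=0}^Jq_j\sum_kc_{j,k}B_{j,k},
\]
where each integer $c_{j,k}$ has a fixed bounded number of bits. Let $c$ be the list of these $O(2^{Jd})$ bits. This proves (a). For \emph{every} $c$, the function $f_c$ is bounded by $C$ and is $C2^J$-Lipschitz.

To evaluate $f_c$ at a point, we need boundedly many coefficients from each level. A table with $n$ address bits can be read by a binary tree of selectors whose leaves are constants. This circuit has depth $O(n)$ and size $O(2^n)$, including the copying of the address bits. Alternatively, for $n\ge4$, put $k:=\lfloor\log_2(n/2)\rfloor$ and first compute all $2^{2^k}\le2^{n/2}$ Boolean functions of the last $k$ address bits. Each takes size $O(n)$. Then use a tree for the other address bits, with each of its $2^{n-k}$ leaves wired to the appropriate function. This has size $O(2^n/n)$. Summed over the levels, the lookups cost $O(2^{Jd})$ in the first version and $O(2^{Jd}/J)$ in the second.

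Take $m:=\lceil\beta\log_2(1/\epsilon)\rceil$, and let $\ell$ be a large constant multiple of $m$. The remaining arithmetic has depth $O(\ell)$ and size $\poly(\ell)$. Since $\clip(af_c)$ is $C\epsilon^{-1-1/\alpha}$-Lipschitz, the resulting circuit satisfies the hypothesis of Proposition \ref{prop:compile}. Apply that proposition with $b:=\lceil m\min\{1,d/(2A\alpha\beta)\}\rceil$. Then $\ell^2/b=O(m)$ and $(2^b\ell)^A=O(\epsilon^{-d/(2\alpha)}m^A)$. This proves (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $r$ from Lemma \ref{lem:gates}. By rescaling the output layer we may assume $R\le1$. Then clipping $f_c$ does not increase its distance from $f$. Apply Lemma \ref{lem:net}(a) and (c) with $a=\beta=1$ and with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\section{Proofs of the Other Results in Section \ref{sec:approx}}

\begin{proof}[Proof of Corollary \ref{cor:all}]
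Let $C_k$ be the largest of the three constants of Theorem \ref{thm:main} for $\Sigma_k:=\Sigma([-k,k],e^{k^2})$. Let $k(\epsilon)$ be the largest integer $k\le1/\epsilon$ with $C_k\le\omega(\epsilon)$. It exists for small $\epsilon$ and tends to infinity. Take the parameter given by the theorem for $\Sigma_{k(\epsilon)}$. Every regular function belongs to $\Sigma_k$ for all large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Simulate the ReLU network in fixed point arithmetic, truncating weights and node values toward zero after $\ell$ binary places. All node values are at most $B^{L+1}$ in absolute value. A layer multiplies the existing error by at most $B$ and adds at most $(S+1)B^{L+1}2^{-\ell}$. Including an input error of $2^{-\ell}$, the total error is at most $(L+2)(S+1)B^{2L+2}2^{-\ell}$. So the hypothesis of Proposition \ref{prop:compile} holds with $m=\lceil\log_2(1/\epsilon)\rceil$, some $\ell=O(\Lambda)$, $D=\poly(\Lambda)$ and $Z=S\poly(\Lambda)$. Apply it with $b=1$.
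\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\emph{Proof of (a).} We use the usual sign counting argument (cf.\ \cite{yarotsky}). Sums of disjoint bumps in $\cH^{\alpha,R}$ realize every pattern of values $\pm2\epsilon$ on a grid of $P=k^d$ points, where $k\asymp\epsilon^{-1/\alpha}$. The networks must therefore realize all $2^P$ sign patterns. A network is a polynomial in $\x$ of degree at most $2^L$. Alternating signs along a line give $2^L\ge k-1$, which is the first claim.

For the second claim we may assume $S\le P$. There are at most $(CLP)^{CS}$ choices for the depth and the positions of the nonzero entries. For each choice, the values on the grid are $P$ polynomials of degree at most $2^{L+1}$ in $S$ variables. By Warren's theorem \cite{warren}, they have at most $(4e2^{L+1}P/S)^S$ patterns of nonzero signs. Hence $P\le CS(L+\log P)\le CSL$.

\emph{Proof of (b).} Restrict the network to the first coordinate axis, where the first layer receives $w_ix_1+b_i$, $i=1,\dots,N$. Split $[0,1]$ into $K:=\lceil2N/\delta\rceil$ equal intervals. Since $\int_\R\tanh'=2$, one of them, $J$, satisfies $\sum_i\int_{w_iJ+b_i}\tanh'\le2N/K\le\delta$. Put $E:=\bigcup_i(w_iJ+b_i)$ and
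\[
\sigma(u):=\tanh u-\int_{E\cap(-\infty,u]}\tanh'(v)\,dv .
\]
This function is nondecreasing, $1$-Lipschitz and within $\delta$ of $\tanh$. It is constant on each $w_iJ+b_i$. So the network is constant on $J$, and its error is at least $1/(2K)\ge\delta/(6N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Write $\sigma_a(u)$ for the mean of $\sigma$ over $[u-a,u+a]$. Then $|\sigma_a-\sigma|\le Ma$, $|\sigma_a'|\le M$, and $\sigma_a'$ is $(M/a)$-Lipschitz. For $a:=1/(2M^2)$, this gives $\sigma_a\in\Sigma(I,M')$ with $M':=2M+|I|M/a$. Apply Theorem \ref{thm:main} to $I$, $M'$ and $\epsilon/2$. We obtain $r>0$ and a parameter $\theta'$ of depth $L$ and magnitude at most $B_0$, where we may assume $B_0\ge1$. Put
\[
\delta:=\min\{a,\ ar/(6M),\ \epsilon(2MB_0)^{-L-1}\},
\]
so that $\log(1/\delta)=O(\log(1/\epsilon))$. Draw $t_1,\dots,t_J$ independently and uniformly from $[-a,a]$, and put
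\[
\bar\sigma(u):=\frac1J\sum_j\sigma(u+t_j),\qquad\psi(u):=\frac1J\sum_j\sigma_\delta(u+t_j).
\]
The expectation of $\psi'(u)$ is the mean of $\sigma_a'$ over $[u-\delta,u+\delta]$, which is within $r/6$ of $\sigma_a'(u)$. By Hoeffding's inequality, $\psi'(u)$ deviates from its expectation by more than $r/2$ with probability at most $2\exp\{-Jr^2/(8M^2)\}$. Over a distance $\delta^2$, the function $\psi'-\sigma_a'$ changes by at most $2M\delta\le r/3$. Take a union bound over a grid of mesh $\delta^2$ in $I$. For some $J=O(\log(1/\epsilon))$, we get $\Lip_I(\psi-\sigma_a)\le r$ with probability at least $1-\epsilon$.

On this event, $\|f-N_\psi(\cdot|\theta')\|_\infty\le\epsilon/2$. The function $\psi$ is $M$-Lipschitz and $|\psi-\bar\sigma|\le M\delta$. So replacing $\psi$ by $\bar\sigma$ changes the output by at most $\delta\sum_{l=1}^L(MB_0)^l\le\epsilon/2$.

Finally, replace each hidden node of $\theta'$ by $J$ copies, with biases shifted by $t_1,\dots,t_J$ and outgoing weights divided by $J$. The resulting parameter $\theta$ satisfies $N_\sigma(\cdot|\theta)=N_{\bar\sigma}(\cdot|\theta')$ and does not depend on $\sigma$. The sparsity grows by a factor $O(J^2)$, and the magnitude by at most $a$.
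\end{proof}

\section{Proofs of Theorems \ref{thm:reg} and \ref{thm:cla}}

We use a standard oracle inequality for finite classes.

\begin{Lemma}
\label{lem:oracle}
For $c\in\{-1,1\}^T$, let $Z_c$ be a function of $(\X,Y)$ with mean $\mu_c$ and sample mean $\bar Z_c$. Suppose that $\E e^{-tZ_c}\le\exp(-t\mu_c/2+t\delta)$ for some $t>0$ and all $c$. If $\E[\bar Z_{\hat c}-\min_c\bar Z_c]\le\delta'$, then
\[
\E\mu_{\hat c}\le2\big\{\min_c\mu_c+\delta+\delta'+T/(nt)\big\}.
\]
\end{Lemma}

\begin{proof}
We have $\E\exp\{nt(\mu_c/2-\bar Z_c)\}\le e^{nt\delta}$. Summing over $c$ and using Jensen's inequality gives $\E\max_c(\mu_c/2-\bar Z_c)\le\delta+T/(nt)$. Add the inequality $\E\bar Z_{\hat c}\le\min_c\mu_c+\delta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We may assume $R\ge1$. Apply Lemma \ref{lem:net} to $\cH^{\alpha,1}$ with $\epsilon=\frac12n^{-\alpha/(2\alpha+d)}$, $a=1$ and $\beta=2+d/\alpha$, and multiply the output layer by $R$. This gives a bias sieve $\{\theta_c\}$ of the stated order and functions $g_c:=R\clip(f_c)$ such that
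\begin{equation}
\label{eq:close}
\sup_{\sigma\in\Sigma}\|N_\sigma(\cdot|\theta_c)-g_c\|_\infty\le R/n,\qquad\min_c\|g_c-f_0\|_\infty\le R\epsilon .
\end{equation}
Put $\Delta_c:=g_c(\X)-f_0(\X)$ and $Z_c:=(Y-g_c(\X))^2-\xi^2=\Delta_c^2-2\xi\Delta_c$. Then $\mu_c=\E\Delta_c^2$ and $|\Delta_c|\le2R$. For $t:=1/(8R^2)$,
\[
\E e^{-tZ_c}=\E e^{-(t-2t^2)\Delta_c^2}\le\E e^{-3t\Delta_c^2/4}\le1-t\mu_c/2 .
\]
Write $\hat\theta=\theta_{\hat c}$. By \eqref{eq:close} for $\sigma=\tau$, Lemma \ref{lem:oracle} applies with $\delta=0$ and $\delta'=C/n$. It gives $\E\mu_{\hat c}\le C(\epsilon^2+\epsilon^{-d/\alpha}/n)$. By \eqref{eq:close} again, the supremum over $\sigma$ in the theorem is at most $2\mu_{\hat c}+2R^2/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cla}]
Put $\beta:=q+2+d/\alpha$, and let $\epsilon$ be an integer power of two in $[\frac14n^{-1/\beta},\frac12n^{-1/\beta}]$. Apply Lemma \ref{lem:net} to $\cH^{\alpha,2R+1}$, which contains $2\eta-1$, with $a=1/\epsilon$. The networks of the resulting sieve are within $1/n$ of $g_c:=\clip(f_c/\epsilon)$ for all $\sigma\in\Sigma$.

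Since $|g_c|\le1$, the excess hinge loss of $g_c$ over $f^*$ is $Z_c:=Y\{f^*(\X)-g_c(\X)\}$. Its mean is $\mu_c=\int|f^*-g_c|\,|2\eta-1|\,d\Pp_\x$. If $\|f_c-(2\eta-1)\|_\infty\le\epsilon$, then $g_c=f^*$ wherever $|2\eta-1|\ge2\epsilon$. So \eqref{eq:noise} gives $\min_c\mu_c\le C\epsilon^{q+1}$.

Splitting according to whether $|2\eta-1|>\epsilon$, we get $\E Z_c^2\le2\mu_c/\epsilon+4C_0\epsilon^q$. Since $|Z_c|\le2$, the choice $t:=\epsilon/4$ gives
\[
\E e^{-tZ_c}\le\exp(-t\mu_c+t^2\E Z_c^2)\le\exp(-t\mu_c/2+tC_0\epsilon^{q+1}).
\]
The hinge loss is $1$-Lipschitz, so Lemma \ref{lem:oracle} applies to $\hat\theta=\theta_{\hat c}$ with $\delta'=2/n$. It yields $\E\mu_{\hat c}\le C(\epsilon^{q+1}+\epsilon^{-1-d/\alpha}/n)\le C\epsilon^{q+1}$. The excess misclassification risk of any function is at most its excess hinge risk \cite{zhang}. Hence $\sup_{\sigma\in\Sigma}\mathcal E(N_\sigma(\cdot|\hat\theta))\le\mu_{\hat c}+1/n$, which completes the proof.
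\end{proof}

\end{document}
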